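\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hf}{\hat{\mathbf{f}}}

\begin{document}

\title{Safe Screening Along the Sparse SVM Path Is NP-Hard,\\ Even on Binary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{The Sparse Models in Primal Form}
Let $\mathbf{X}$ be an $m\times n$ data matrix. Its columns $\mathbf{x}_i$ are the samples, its rows $\mathbf{f}_j$ are the features, and $\by\in\{-1,+1\}^n$ holds the labels. For $\lambda>0$ we consider
\begin{equation}
\min_{\bw,b}\ \sum_{i=1}^n \ell\left(y_i(\bw^\top\mathbf{x}_i+b)\right)+\lambda\|\bw\|_1. \label{eq:primal}
\end{equation}
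The argument of $\ell$ is the \emph{margin} of sample $i$. Write $u_+=\max(u,0)$. The loss $\ell(u)=\frac12(1-u)_+^2$ gives the sparse support vector machine (SVM) studied by Zhao and Liu~\cite{ZL}. The loss $\frac12(1-u)^2$ gives the Lasso, and $2\log(1+e^{-u})$ gives sparse logistic regression.

All three losses are \emph{admissible}: $\ell$ is nonnegative, convex and differentiable, $\ell'(0)=-1$, $\ell''(0)$ exists and is positive, and $\ell$ is strictly convex on the interval where $\ell'<0$. Feature $j$ is \emph{active} at $\lambda$ if $w_j\ne0$ in some optimal solution.

\section{The Dual Variable $\bt$}\label{sec:dual}
Put $\alpha(u)=-\ell'(u)$, and let $\alpha_i$ be its value at the margin of sample $i$. As in~\cite{ZL}, let $\bt=\boldsymbol{\alpha}/\lambda$ and $\hf_j=\mathrm{diag}(\by)\mathbf{f}_j$. A point $(\bw,b)$ is optimal if and only if
\begin{equation}
\bt^\top\by=0,\qquad |\bt^\top\hf_j|\le1\ \text{ for all } j,\qquad \bt^\top\hf_j=\mathrm{sign}(w_j)\ \text{ if } w_j\neq0. \label{eq:kkt}
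\end{equation}
We call $\lambda\bt^\top\hf_j$ the \emph{correlation} of feature $j$.

On the segment between two optimal solutions, every convex term of Eq.~(\ref{eq:primal}) is affine. Therefore all optimal solutions have the same $\bt$, and $|\bt^\top\hf_j|<1$ proves that feature $j$ is inactive. They also have the same margin on every sample with $\alpha_i>0$. So the solution is unique if all $\alpha_i$ are positive and the margins determine $(\bw,b)$.

\section{The Sure Removal Parameter}\label{sec:results}
Define
\begin{equation}
\Lambda_j=\sup\{\lambda>0:\ \text{feature $j$ is active at }\lambda\},
\end{equation}
with $\Lambda_j=0$ if the feature is never active. Following Liu, Zhao, Wang and Ye~\cite{LZWY}, we call it the sure removal parameter. The largest $\Lambda_j$ is $\lambda_{\max}$. For the sparse SVM, \cite{ZL} gives $\lambda_{\max}$ and the first feature to enter in closed form. Safe screening rules~\cite{EVR,LZWY,ZL} bound $|\bt^\top\hf_j|$ over a region known to contain $\bt$, which yields upper bounds on the remaining $\Lambda_j$. The same numbers are used to rank variables in statistics~\cite{BC}.

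How close to $\Lambda_j$ can a safe and efficient rule get? We prove that, in the worst case, it cannot improve on the trivial bound $\lambda_{\max}$ by any constant factor unless $\mathrm{P}=\mathrm{NP}$. Fix $\varepsilon>0$ and let all entries of $\mathbf{X}$ be $0$ or $1$. Each of the following distinctions is NP-hard.
\begin{itemize}
\item[1.] With at most two ones per sample: $|\bt^\top\hf_j|<1$ for all $\lambda>0$, versus $\Lambda_j\ge(1-\varepsilon)\lambda_{\max}$ (Theorem~\ref{th:two}).
\item[2.] With at most three: feature $j$ is never active, versus it has the largest weight in the model at some $\lambda\ge(1-\varepsilon)\lambda_{\max}$ (Theorem~\ref{th:three}).
\item[3.] With at most four: $\bt^\top\hf_j=0$ for all $\lambda>0$, versus feature $j$ is active somewhere (Theorem~\ref{th:four}).
\end{itemize}
The first two hold for every admissible loss, and the third holds for the sparse SVM and the Lasso. For these two models we also show that deciding which of two features enters first is $\mathrm{P}^{\mathrm{NP}}$-complete. All of this comes from one fact, Theorem~\ref{th:circuit}: the path of a binary data set of linear size can evaluate any Boolean circuit on all of its inputs, in order.

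Exponentially long paths were constructed by G\"artner, Jaggi and Maria~\cite{GJM} for the standard SVM and by Mairal and Yu~\cite{MY} for the Lasso. Sharma~\cite{Sharma} uses the latter as an encoding device in studying the hardness of tuning the Lasso on validation data. Disser and Skutella~\cite{DS} prove that it is NP-hard to decide whether the simplex method, or a parametric linear program, ever uses a given variable. The constructions of~\cite{DS,GJM,MY} put numbers of exponentially different sizes into the input. Here the input has no such numbers, and the optimal solution has to produce every scale by itself.

\section{Computing $\Lambda_j$}\label{sec:upper}
This section concerns the sparse SVM and the Lasso with rational data. Fix the signs of $\bw$ and the set of samples with margin at most $1$. After multiplication by $\lambda$, Eq.~(\ref{eq:kkt}) becomes a system of linear equations and inequalities in $(\bw,b,\lambda)$. Hence the statement $\Lambda_j>t$ is in NP, and $\Lambda_j$ is the largest of at most $3^m2^n$ linear programming values. It has polynomial bit length, so binary search with an NP oracle finds it.

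Next let the data be binary with at most one $1$ per sample. Clipping $b$ and every $b+w_j$ to $[-1,1]$ increases neither loss and no $|w_j|$, so it leaves an optimal $\bw$ unchanged. The two losses agree after clipping, so the two models have the same optimal weights. Suppose feature $j$ occurs in $n_j>0$ samples with mean label $\bar y_j$. Given $b$, its Lasso weight is $\bar y_j-b$ soft-thresholded at $\lambda/n_j$. The lines $\bar y_j-b=\pm\lambda/n_j$ cut the $(\lambda,b)$ plane into $O(m^2)$ faces. On each face the remaining condition $\lambda\bt^\top\by=0$ is linear. We have shown the following.

\begin{proposition}\label{prop:upper}
For the sparse SVM and the Lasso, deciding $\Lambda_j>t$ is in NP. The value $\Lambda_j$ can be computed in $3^m2^n$ times polynomial time, or in polynomial time with an NP oracle. For binary data with at most one $1$ per sample, it can be computed in polynomial time.
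\end{proposition}

There is a second easy situation. In both models $\bt$ is the projection of $\mathbf{1}/\lambda$ onto a fixed closed convex set~\cite{WWY,ZL}. On binary data, $\bt^\top\hf_j$ is therefore an $n$-Lipschitz function of $1/\lambda$. A grid of $O(1+n/(\eta\lambda_2))$ points then certifies every feature that satisfies $|\bt^\top\hf_j|\le1-\eta$ on $[\lambda_2,\infty)$. So the large $\lambda$ of item~1 and the large gap of item~3 cannot be combined in one hard problem. Our hardness results concern exact safety over a continuous range of $\lambda$. They do not apply to a single $\lambda$, where Eq.~(\ref{eq:primal}) is a convex program.

\section{Simulating a Circuit Along the Path}
The Lasso optimality conditions can be read as the equilibrium of a network of threshold units~\cite{RJBO}. Such a network is symmetric, so each unit acts back on its inputs. We make this feedback negligible by running successive units at geometrically decreasing scales, in the spirit of the weak feedback limit of~\cite{XS}.

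Two obstacles remain. The threshold $\lambda$ is exponentially larger than the signals, so it must be cancelled exactly. Also, the small scales must be generated from zeros and ones. Helper features will do the first job, and a chain of supply features will do the second.

\subsection{Constructing the Data Set}\label{sec:data}
A \emph{network} consists of gates $1,\ldots,T$, integer biases $1\le\beta_v\le33$, and integer weights $\omega_{uv}=\omega_{vu}\ge0$ for $u\ne v$, with $\sum_u\omega_{uv}\le20$. Some gates other than gate $1$ are marked as \emph{outputs}.

Fix an admissible loss, $\varepsilon\in(0,1)$, and an even integer $N\ge7/\varepsilon$. Let $Q$ be a large integer and $\delta=1/Q$. In analytic estimates, $O(\cdot)$ and $o(1)$ refer to $Q\to\infty$, \emph{uniformly over all networks and all $\lambda$}. Thus $Q$ can be fixed as a constant that depends only on $\ell$ and $\varepsilon$. Bounds on size and running time may depend on this constant.

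The \emph{nodes} are $3T$ features: one for each gate, and supply features $s_1,\ldots,s_{2T}$. Each has a sign $\sigma$, which is $-1$ for $s_k$ with $k$ even and $+1$ otherwise. Samples are added in two ways.
\begin{itemize}
\item A \emph{pair on a set $F$} of features is two samples, labelled $+1$ and $-1$, both with ones exactly on $F$.
\item A \emph{bundle of size $k$ at node $v$} is a new feature $h$, called a \emph{helper}, together with $k$ samples of label $\sigma_v$ that have ones exactly at $v$ and $h$. We set $\sigma_h=\sigma_v$.
\end{itemize}
The \emph{half data set} consists of:
\begin{itemize}
\item[(a)] $Q^6$ pairs on $\{v\}$ for every node $v$;
\item[(b)] $Q^5$ pairs on each $\{s_k,s_{k+1}\}$, and $\beta_vQ^5$ pairs on $\{v,s_{2v}\}$ for each gate $v$;
\item[(c)] $\omega_{uv}Q^{6-2\min(v-u,3)}$ pairs on $\{u,v\}$ for gates $u<v$;
\item[(d)] one bundle at every node, of size $N-4$ at gate $1$, size $N-2$ at the outputs, and size $N$ elsewhere; and a second bundle, of size $2$, at $s_1$.
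\end{itemize}

The \emph{full data set} adds a mirror copy, with a new feature $\bar\jmath$ for each feature $j$ and with all labels reversed, and one pair on the empty set. Finally, pairs on $\{j,\bar\jmath\}$ are added until every feature occurs in exactly $\Delta=4Q^6$ samples. This is possible because all counts are even and at most $2Q^6+O(Q^5)$.

Every sample has at most two ones, and $m,n=O(T)$. At $(\bw,b)=(\mathbf{0},0)$ we have $\boldsymbol{\alpha}=\mathbf{1}$ and $\boldsymbol{\alpha}^\top\by=0$, and only bundles contribute to correlations. Hence
\begin{equation}
\lambda_{\max}=N+2,\qquad W:=[N-5,N-3]\subset[(1-\varepsilon)\lambda_{\max},\lambda_{\max}]. \label{eq:window}
\end{equation}

\subsection{Computing the Optimal Solution}\label{sec:solution}
Write $w_j=\sigma_jz_j$, and call $z_j$ the \emph{value} of feature $j$. Let $\Phi(\bz)$ be the objective on the half data set with $b=0$. Take a minimizer of $\Phi$ over $\bz\ge\mathbf{0}$, which exists because $\lambda>0$. Let $\gamma_j$ be $\sigma_j$ times the correlation of feature $j$. Optimality says that
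\begin{equation}
\gamma_j\le\lambda,\quad\text{with equality if } z_j>0. \label{eq:half}
\end{equation}
For the helper $h$ of a bundle of size $k$ at $v$, Eq.~(\ref{eq:half}) and the monotonicity of $\alpha$ give
\begin{equation}
\gamma_h=k\alpha(z_v+z_h)=\min\left(\lambda,\,k\alpha(z_v)\right). \label{eq:helper}
\end{equation}
The bundle contributes the same amount to $\gamma_v$. This is the exact cancellation of $\lambda$.

Let $\psi(u)=\ell'(u)-\ell'(-u)$. It is odd and strictly increasing, and $\psi(u)/u\to\kappa:=2\ell''(0)$ as $u\to0$. A pair on $F$ adds $-\psi(\sum_{j\in F}w_j)$ to the correlation of each member of $F$. Let $n_{uv}$ count the pairs on two nodes $\{u,v\}$, and let $B_v$ be the sum of $\gamma_h$ over the helpers of $v$. Then
\begin{equation}
\gamma_v=B_v-Q^6\psi(z_v)-\sum_{u\ne v}n_{uv}\,\psi(z_v+\sigma_u\sigma_vz_u),\qquad \sum_{u\neq v}n_{uv}=O(Q^5). \label{eq:node}
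\end{equation}

Let $v$ be a node of largest value, and suppose that $z_v>0$. Every term of the sum in Eq.~(\ref{eq:node}) is then nonnegative, so $Q^6\psi(z_v)\le B_v-\lambda\le\min(\lambda,2)$. Consequently
\begin{equation}
z_v=O\left(\delta^6\min(\lambda,1)\right)\quad\text{for every node } v. \label{eq:small}
\end{equation}
In particular $\alpha(z_v)=1-o(1)$, and Eq.~(\ref{eq:helper}) gives
\begin{equation}
0<\gamma_h\le k,\qquad \gamma_h=\lambda\ \text{ if }\ \lambda\le k-1. \label{eq:cancel}
\end{equation}
The sum in Eq.~(\ref{eq:node}) is $O(\delta\min(\lambda,1))$. So $\gamma_v>-\lambda$ when $z_v=0$, and therefore $\gamma_j>-\lambda$ for every feature. It also follows that an output has $\gamma_v\le N-2+o(1)$.

Now put $w_{\bar\jmath}=-w_j$ and $b=0$. A sample and its mirror have equal margins and opposite labels, and the additional pairs have margin $0$. Thus Eq.~(\ref{eq:kkt}) holds on the full data set.

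All $\alpha_i$ are positive by Eqs.~(\ref{eq:small}) and~(\ref{eq:cancel}). The margins determine $b$ through the empty pair, the node weights through (a), and the helper weights through (d). By Section~\ref{sec:dual} the solution is unique. It is locally bounded in $\lambda$, and limits of optimal solutions are optimal, so it is continuous. The next proposition collects these facts.

\begin{proposition}\label{prop:solution}
For every $\lambda>0$, the full data set has a unique optimal solution, namely $b=0$ and $w_j=-w_{\bar\jmath}=\sigma_jz_j$. It is continuous in $\lambda$. If $\lambda>N-1$, every output $v$ has $|\bt^\top\hf_v|<1$.
\end{proposition}

For the sparse SVM all margins are below $1$, so its path on this data set is also the Lasso path. All features have the same mean and variance, so standardizing them changes the active sets only by a rescaling of $\lambda$.

\subsection{The Relationship between Weights and Gates}
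Let $\lambda\le N-1$. By Eq.~(\ref{eq:small}), each $\psi(u)$ in Eq.~(\ref{eq:node}) equals $(1+o(1))\kappa u$. Collecting the terms in $z_v$ gives $\gamma_v-\lambda=D_v(I_v-z_v)$, where $D_v=(1+o(1))\kappa Q^6$ and
\begin{equation}
I_v=\frac{B_v-\lambda}{D_v}-\delta^6\sum_{u\ne v}(1+o(1))\,n_{uv}\sigma_u\sigma_vz_u. \label{eq:input}
\end{equation}
Eq.~(\ref{eq:half}) now reads $z_v=(I_v)_+$. Moreover, $I_v<0$ implies $|\bt^\top\hf_v|<1$.

Write $r_k$ for the value of $s_k$, with $r_{2T+1}=0$. For a gate $v$, the only term of Eq.~(\ref{eq:input}) that can be positive comes from $s_{2v}$. Therefore $z_v\le34\,\delta r_{2v}$.

For a supply node all terms are nonnegative. Here $B_v-\lambda$ is zero, except at $s_1$, where it is at least $\min(\lambda,1)$. Hence $r_1\ge\min(\lambda,1)/D_{s_1}$, and for $k\ge2$,
\[
r_k=(1+o(1))\,\delta\,(r_{k-1}+r_{k+1}+\beta_vz_v),
\]
where the last term is present only if $k=2v$. In particular $r_1,\ldots,r_{2T}$ are positive. If $r_{k+1}\le2\delta r_k$, the last two terms contribute $O(\delta^2)r_k$. Downward induction from $k=2T$ gives
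\begin{equation}
r_k=(1+o(1))\,\delta\,r_{k-1},\qquad 2\le k\le2T. \label{eq:supply}
\end{equation}
The induction uses only the crude bound $2\delta$, so the error does not grow with $T$.

Define the \emph{level} of gate $v$ as $\zeta_v=z_v/(\delta r_{2v})\in[0,34]$. Put
\[
\pi_v=\frac{I_v}{\delta r_{2v}},\qquad E_v=\frac{\lambda-B_v}{D_v\,\delta r_{2v}}\ge0.
\]
The supply contributes $\beta_v+o(1)$ to $\pi_v$. Another gate $u$ contributes $-\omega_{uv}\zeta_u$ times the factor
\[
(1+o(1))\,\delta^{2\min(|u-v|,3)}\,\frac{r_{2u}}{r_{2v}}.
\]
By Eq.~(\ref{eq:supply}), this factor is $O(\delta^4)$ if $u>v$. It is $1+o(1)$ if $1\le v-u\le3$, and it is at least $1$ if $v-u>3$.

Eq.~(\ref{eq:cancel}) tells us when $E_v=0$. For $\lambda\ge N-3$, the numerator of $E_1$ is at least $1$ and its denominator is $O(\delta)$, so $\zeta_1=0$. Finally, if $\lambda\ge1$ then $\delta r_{2v}\ge\delta(\delta/2)^{2T}/D_{s_1}\ge4Q^{-4T-8}$. Taking $Q$ large enough, we obtain the following theorem.

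\begin{theorem}\label{th:gates}
For $0<\lambda\le N-1$, the levels are continuous in $\lambda$ and satisfy
\begin{equation}
\zeta_v=(\pi_v)_+,\qquad \pi_v=\beta_v-\sum_{u<v}G_{uv}\,\omega_{uv}\,\zeta_u-E_v+e_v,\qquad |e_v|\le0.1, \label{eq:gate}
\end{equation}
where $G_{uv}=1$ if $v-u\le3$, and $G_{uv}\ge1$ otherwise. In addition:
\begin{itemize}
\item[1.] $E_v=0$, except possibly at gate $1$ for $\lambda>N-5$ and at the outputs for $\lambda>N-3$. For $\lambda\ge N-3$ we have $\zeta_1=0$.
\item[2.] If $\pi_v<0$, then $|\bt^\top\hf_v|<1$.
\item[3.] If $\zeta_v\ge0.3$ and $\lambda\in W$, then $z_v\ge Q^{-4T-8}$.
\end{itemize}
\end{theorem}

We call a gate \emph{on} if $\zeta_v\ge0.3$, and \emph{off} if $\pi_v<0$. It may be neither.

\subsection{Constructing the Counter}\label{sec:counter}
We next make $\lambda$ run through all strings of $d$ bits. We iterate a tent map, as in Telgarsky's construction for deep networks~\cite{Tel}, with enough overshoot to absorb the errors $e_v$.

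The first $3d$ gates are $g_1,p_1,q_1,\ldots,g_d,p_d,q_d$, in this order. We use the same letters for their levels. Gate $g_1$ has bias $12$. The other biases and weights are those of the expressions
\[
p_i:\ 6-g_i,\qquad q_i:\ 1-2p_i,\qquad g_{i+1}:\ 33-3g_i-6p_i.
\]
All of these connections have $v-u\le3$. Since $3g+6(6-g)_+=18+3|g-6|$, Eq.~(\ref{eq:gate}) shows that $g_{i+1}$ is within $0.7$ of $(15-3|g_i-6|)_+$. Thus
\begin{equation}
|g_i-6|\ge5\ \Rightarrow\ g_{i+1}<1,\qquad |g_i-6|\le1\ \Rightarrow\ g_{i+1}>11. \label{eq:tent}
\end{equation}
Eq.~(\ref{eq:gate}) also shows that at least one of $p_i$ and $q_i$ is always on. If $g_i\le5$ then $q_i$ is off, and if $g_i\ge7$ then $p_i$ is off.

Let $\xi_i=0$ if $p_i$ is on, and $\xi_i=1$ otherwise. The \emph{reading} at $\lambda$ is the string $a(\lambda)$ with $a_i(\lambda)=\xi_1\oplus\cdots\oplus\xi_i$. A point $\lambda\in W$ is \emph{clean} if every $g_i$ lies in $[1,5]\cup[7,11]$. Strings are ordered lexicographically.

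\begin{theorem}\label{th:counter}
For every $a\in\{0,1\}^d$ there is a largest clean point $\lambda_a$ with reading $a$. If $\lambda\le N-1$ and $a(\lambda)>a$, then $\lambda<\lambda_a$.
\end{theorem}

\begin{proof}
Fix $a$ and put $a_0=0$. Let $t_i=g_i$ if $a_{i-1}=0$, and $t_i=12-g_i$ otherwise. Let $[t_i^-,t_i^+]$ be $[1,5]$ if $a_i=0$, and $[7,11]$ otherwise. If $a(\lambda)$ agrees with $a$ before position $i$, then $t_i\le5$ forces $a_i(\lambda)=0$, and $t_i\ge7$ forces $a_i(\lambda)=1$. So the clean points with reading $a$ form the closed subset of $W$ on which $t_i\in[t_i^-,t_i^+]$ for all $i$. By Eq.~(\ref{eq:tent}),
\[
t_i=t_i^-\ \Rightarrow\ t_{i+1}<1,\qquad t_i=t_i^+\ \Rightarrow\ t_{i+1}>11.
\]

We traverse intervals in the direction of decreasing $\lambda$. Call a closed subinterval of $W$ an \emph{$i$-run} if $t_i\le1$ at its start and $t_j\in[t_j^-,t_j^+]$ throughout for all $j<i$.

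We claim that an $i$-run on which $t_i$ reaches $t_i^+$ contains a clean point with reading $a$. Stop at the first point where $t_i=t_i^+$, and start at the last earlier point where $t_i=t_i^-$. In between, $t_i\in[t_i^-,t_i^+]$. If $i=d$, we are done. Otherwise this is an $(i+1)$-run on which $t_{i+1}$ exceeds $11$, and we repeat the step. This proves the claim. By Theorem~\ref{th:gates}, $t_1$ goes from $0$ to at least $11.9$ on $W$. Hence $\lambda_a$ exists.

Now suppose that $a(\lambda)>a$. If $\lambda<N-5$, there is nothing to prove. If $\lambda\ge N-3$, then all $g_i<1$ and the reading is $0\cdots0$, which is excluded. So let $\lambda\in W$, and let $j$ be the first position where $a(\lambda)$ and $a$ differ. Then $t_j(\lambda)>5=t_j^+$.

By downward induction, $t_i(\lambda)>t_i^-$ for all $i<j$. Otherwise, either $a_i=0$ and $t_i(\lambda)\le1$, or $a_i=1$ and $5<t_i(\lambda)\le7$. In both cases Eq.~(\ref{eq:tent}) gives $t_{i+1}(\lambda)<1$, a contradiction.

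The interval from $N-3$ to $\lambda$ is a $1$-run. Consider an $i$-run that ends at $\lambda$, with $i\le j$. If $t_i$ does not reach $t_i^+$ on it, then $i<j$, and the part from the last point with $t_i=t_i^-$ onward is an $(i+1)$-run that ends at $\lambda$. So the claim applies for some $i\le j$ and gives $\lambda_a\ge\lambda$. Equality is impossible because the readings differ.
\end{proof}

\subsection{Evaluating the Circuit}\label{sec:circuit}
Let $C$ be a Boolean circuit on $d$ inputs with fan-in at most two. Compose it with the map $\xi\mapsto a$, and push all negations to the inputs. This gives a circuit of AND and OR gates in the literals $\xi_i$ and $\neg\xi_i$, of size $O(d+|C|)$. By inserting AND gates with one input, we may assume that each wire is used at most twice.

Let $\mathrm{NOR}$ denote a new network gate, placed after its one or two inputs, with bias $1$ and weight $4$ from each input. By Eq.~(\ref{eq:gate}), it is off if some input is on. It is on if all its inputs are off and $E_v=0$.

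Represent $\xi_i$ by $p_i$ and $\neg\xi_i$ by $q_i$. If $u$ and $v$ represent two wires, represent their AND by $\mathrm{NOR}(\mathrm{NOR}(u,v))$, and their OR by $\mathrm{NOR}(\mathrm{NOR}(u),\mathrm{NOR}(v))$. The output $o$ is the NOR of the gate that represents the last wire. The total weight at any gate is at most $17$.

For every $\lambda\le N-1$, clean or not, each false literal is represented by a gate that is on. By induction over the circuit, so is each false wire. Thus $C(a(\lambda))=0$ makes $o$ off. At a clean point, each true literal is represented by a gate that is off, and by induction so is each true wire. There $C(a(\lambda))=1$ makes $o$ on. Together with Proposition~\ref{prop:solution} and Theorem~\ref{th:gates}, this proves the following.

\begin{theorem}\label{th:circuit}
For a circuit $C$ on $d$ inputs, the data set above has $m,n=O(d+|C|)$, and its feature $o$ has these properties.
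\begin{itemize}
\item[1.] If $C(a)=1$, then $w_o\ge Q^{-4T-8}$ at $\lambda_a$.
\item[2.] $|\bt^\top\hf_o|<1$ unless $\lambda\le N-1$ and $C(a(\lambda))=1$.
\end{itemize}
Several circuits may share one counter, each with its own output.
\end{theorem}

The points $\lambda_a$ decrease as $a$ increases. Taking $C(a)=a_d$ makes $o$ alternately inactive and active at these $2^d$ points.

\begin{corollary}
For every admissible loss, there are binary data sets with at most two ones per sample on which a single feature enters the model $2^{\Omega(m+n)}$ times between $\lambda_{\max}$ and $(1-\varepsilon)\lambda_{\max}$.
\end{corollary}

\section{Hardness of Safe Screening}
We now treat the three cases listed in Section~\ref{sec:results}.

\subsection{The Case: Two Ones per Sample}
Theorem~\ref{th:circuit} and Eq.~(\ref{eq:window}) give a reduction from circuit satisfiability.

\begin{theorem}\label{th:two}
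Fix an admissible loss and $\varepsilon\in(0,1)$. There is a constant $\Delta$ such that, on binary data with at most two ones per sample and exactly $\Delta$ ones per feature, it is NP-hard to distinguish
\[
\Lambda_o\ge(1-\varepsilon)\lambda_{\max}\qquad\text{from}\qquad |\bt^\top\hf_o|<1\ \text{ for all }\lambda>0.
\]
In particular, unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm approximates the sure removal parameter within any factor.
\end{theorem}

For the sparse SVM and the Lasso, Proposition~\ref{prop:upper} shows that two ones per sample is exactly where hardness begins. The other bounds of that proposition are matched as well.

\begin{corollary}
For the sparse SVM and the Lasso on such data:
\begin{itemize}
\item[1.] Deciding whether a feature is ever active is NP-complete.
\item[2.] Under the Exponential Time Hypothesis, this cannot be decided in time $2^{o(m+n)}$.
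\item[3.] Deciding whether $\Lambda_j>\Lambda_k$ is $\mathrm{P}^{\mathrm{NP}}$-complete.
\end{itemize}
\end{corollary}

\begin{proof}
Membership in both classes follows from Proposition~\ref{prop:upper}. A 3-CNF formula with $L$ clauses gives $m+n=O(L)$, and the hypothesis excludes time $2^{o(L)}$ for 3-SAT~\cite{IPZ}. This proves the first two statements.

By Krentel~\cite{Kre}, it is $\mathrm{P}^{\mathrm{NP}}$-complete to decide whether a formula $\varphi$ is satisfiable with its lexicographically largest satisfying assignment ending in $1$. For $e\in\{0,1\}$, let $C_e(a)=1$ if the bitwise complement of $a$ satisfies $\varphi$ and ends in $e$. Let $o_e$ be the corresponding output. If $\varphi$ is unsatisfiable, then $\Lambda_{o_0}=\Lambda_{o_1}=0$.

Otherwise, let $a$ be the least string accepted by either circuit, say by $C_e$. Then $o_e$ is active at $\lambda_a$, and by continuity slightly above it. The other output can be active only where $a(\lambda)>a$, and so only below $\lambda_a$, by Theorem~\ref{th:counter}. Hence $\Lambda_{o_1}>\Lambda_{o_0}$ exactly when $e=1$.
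\end{proof}

A rule is \emph{safe on a range} if no feature that it discards is active anywhere in that range. The difficulty can affect almost all features at once.

\begin{corollary}
Fix an admissible loss and $\varepsilon,\eta\in(0,1)$, and assume $\mathrm{P}\ne\mathrm{NP}$. For every polynomial time rule that is safe on $[(1-\varepsilon)\lambda_{\max},\lambda_{\max}]$, there are infinitely many binary data sets on which at most $m^\eta$ features are ever active, yet the rule keeps at least $m-m^\eta$ features.
\end{corollary}

\begin{proof}
Replace $o$ by $K$ copies, each occurring in the samples where $o$ occurred. Give each copy one further pair of its own, and do the same for $\bar o$. Choose $K$ polynomially large, so that there are at most $m^\eta$ other features.

If $C$ is unsatisfiable, the old solution with zero weight on all copies still satisfies Eq.~(\ref{eq:kkt}), with strict inequality for the copies. So no copy is ever active.

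If $C(a)=1$, take an optimal solution at $\lambda_a$. Average it over the permutations of the copies and over the mirror symmetry. The result has $b=0$, a common weight on the copies of $o$, and the opposite weight on those of $\bar o$. If this weight were zero, the new pairs would contribute nothing to Eq.~(\ref{eq:kkt}), and the old problem would have a solution with $w_o=0$. This contradicts uniqueness, so every copy is active and the rule discards none.

If the rule discarded some copy for all but finitely many unsatisfiable circuits, it would therefore decide satisfiability.
\end{proof}

\subsection{The Case: Three Ones per Sample}\label{sec:three}
The weight of $o$ above is exponentially small. We now amplify it. For $\lambda\in W$, define $\tau>0$ by $N\alpha(\tau)=\lambda$. It exists because $\ell\ge0$ forces $\inf\alpha\le0$, and it lies between two positive constants that do not depend on $Q$. Choose $J=O(T)$ such that $2^{J-1}Q^{-4T-8}\ge\tau$ on $W$.

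Add $J$ layers of two nodes each to the half data set. The nodes of layer $j$ have sign $(-1)^j$, and layer $0$ is $\{o\}$. Each new node gets a bundle of size $N$, and one pair on the set formed by itself and the preceding layer. It gets no pairs of type (a). Then add the mirror copy and the empty pair. We still have $\lambda_{\max}=N+2$, and the margins still determine $(\bw,b)$.

Suppose that $C$ is unsatisfiable, so $z_o=0$ for every $\lambda$. Keep the old values, give the new nodes value $0$, and let the new helpers satisfy Eq.~(\ref{eq:helper}). The new pairs have margin $0$, and each new feature has $\gamma=\min(\lambda,N)$. So Eq.~(\ref{eq:kkt}) holds with all $\alpha_i>0$. The solution is unique, and no new node is ever active.

Suppose that $C(a)=1$, and let $\lambda=\lambda_a$. Write $\bz^*$ for the old solution. Minimize the new half objective over nonnegative values. By symmetry we may assume that both nodes of layer $j$ have the same value $A_j$. Put
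\[
\rho_1=z_o-A_1,\qquad \rho_j=2A_{j-1}-A_j\quad(2\le j\le J),\qquad \rho_{J+1}=0.
\]
The new objective is the sum of $\Phi$, a term $N\ell(A_j+z_h)+\lambda(A_j+z_h)$ for each new node, and $2\sum_jP(\rho_j)$, where $P(u)=\ell(u)+\ell(-u)$. The choice $\bz=\bz^*$, $A_j=0$, $z_h=\tau$ minimizes every term except $2P(\rho_1)$. Since $P$ is even and strictly increasing on $[0,\infty)$, comparison with this choice gives
\begin{equation}
|\rho_j|\le z_o^*=o(1)\quad\text{for all } j. \label{eq:rho}
\end{equation}
For a node of layer $j$, Eq.~(\ref{eq:half}) reads
\begin{equation}
\min\left(\lambda,N\alpha(A_j)\right)+\psi(\rho_j)-2\psi(\rho_{j+1})\le\lambda,\quad\text{with equality if } A_j>0. \label{eq:amp}
\end{equation}

By Eq.~(\ref{eq:rho}), the new pairs contribute $o(1)$ to any correlation. So the new nodes and helpers have $\gamma=\lambda-o(1)$. The argument for Eq.~(\ref{eq:small}) still bounds the old nodes by $O(\delta^6)$. As in Section~\ref{sec:solution}, all $\gamma_j>-\lambda$ and all $\alpha_i>0$, so this minimizer gives the unique solution on the full data set.

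Assume that every $A_j<\tau$. Then Eq.~(\ref{eq:amp}) gives $\psi(\rho_j)\le2\psi(\rho_{j+1})$, and hence $\rho_j\le0$ for all $j$. By their optimality conditions, the old variables minimize $\Phi(\bz)+2\psi(\rho_1)z_o$ over $\bz\ge\mathbf{0}$, with $\rho_1$ held fixed. The added coefficient is nonpositive and $\bz^*$ is the unique minimizer of $\Phi$, so $z_o\ge z_o^*$. It follows that $A_J\ge2^{J-1}z_o^*\ge\tau$, a contradiction.

So some $A_j\ge\tau$. By Eq.~(\ref{eq:rho}), the sequence does not decrease once it has reached $\tau$. Thus $A_J\ge\tau$, and $A_J$ is the largest of the $A_j$. Every helper has value at most $\tau$ by Eq.~(\ref{eq:helper}), and the old nodes have value $o(1)$. A node of layer $J$ therefore proves the following.

\begin{theorem}\label{th:three}
Fix an admissible loss and $\varepsilon\in(0,1)$. There is a constant $\tau_0>0$ such that, on binary data with at most three ones per sample, it is NP-hard to distinguish a feature that is never active from a feature with $|w_j|=\|\bw\|_\infty\ge\tau_0$ at some $\lambda\ge(1-\varepsilon)\lambda_{\max}$.
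\end{theorem}

\subsection{The Case: Four Ones per Sample}\label{sec:four}
So far the hard feature has $|\bt^\top\hf|$ close to or equal to $1$ even while it is inactive. We now remove this restriction for the sparse SVM and the Lasso. For both losses, $\psi(u)=2u$ when $|u|\le1$.

Choose $J=O(T)$ with $2^JQ^{-4T-8}>N$, and put $N'=3(N+2)$ and $S=1+\sum_{j=1}^J4^{j-1}$. Attach a \emph{lever} to each sample $i$ of the half data set of Section~\ref{sec:data}. It has $J$ layers of two nodes, and layer $j$ has sign $(-1)^{j-1}y_i$. Sample $i$ receives ones at both nodes of layer $1$. Each lever node gets a bundle of size $N'$, and one pair on the set formed by itself and the next layer, where layer $J+1$ is empty. Then add the mirror copy. As before, it suffices to check the conditions on the correlations in one half, with $b=0$.

First let $\lambda\le N+2$. Give the old features their optimal values for the parameter $S\lambda$, and let $\mu_i\in[-\frac13,1)$ be the old margin of sample $i$. In its lever, give both nodes of layer $j$ the value $A_j$ defined by
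\[
\rho_0=\frac{1-\mu_i}{S},\qquad \rho_j=2^{j-2}\rho_0,\qquad A_j=2A_{j+1}+\rho_j\quad(1\le j\le J),\qquad A_{J+1}=0.
\]
Then $2A_1=(S-1)\rho_0$. So the new margin of sample $i$ is $1-\rho_0$, and its $\alpha_i$ is the old one divided by $S$. The old features therefore satisfy Eq.~(\ref{eq:kkt}) at $\lambda$.

We have $0<\rho_j\le A_j\le\frac23\le1-\lambda/N'$. So each helper can take the value $1-\lambda/N'-A_j\ge0$, which makes $\gamma_h=\lambda$. A node of layer $1$ has $\gamma=\lambda+\rho_0-2\rho_1=\lambda$, and a node of layer $j\ge2$ has $\gamma=\lambda+4\rho_{j-1}-2\rho_j=\lambda$. This point is thus optimal.

Next let $\lambda>N+2$. Give the old features value $0$. The levers then have identical, separate objectives, and we place them all at the same unconstrained minimizer. Zero node values with optimal helpers minimize every term of a lever's objective except the loss of sample $i$. So at the minimizer this loss is at most $\ell(0)$. Hence all old samples have the same $\alpha_i$, with $|\alpha_i|\le1$. The old correlations are at most $N+2$ in absolute value, and this point is optimal.

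Now fix one pair on $\{o\}$ in the old data. Its samples have old margins $z_o$ and $-z_o$. In each of their two levers, take the pair belonging to the first node of layer $J$. Let $\mathbf{f}$ be the indicator of these four samples. The two nodes have opposite signs, so
\begin{equation}
|\bt^\top\hf|=\frac{2^J z_o(S\lambda)}{S\lambda}\quad\text{for }\lambda\le N+2,\qquad \bt^\top\hf=0\quad\text{for }\lambda>N+2. \label{eq:probe}
\end{equation}

Add $\mathbf{f}$ to the data as a feature. If $C$ is unsatisfiable, Eq.~(\ref{eq:probe}) vanishes for all $\lambda$, and the solutions above remain optimal. If $C(a)=1$, it exceeds $1$ at $\lambda=\lambda_a/S$. An optimal solution with zero weight on $\mathbf{f}$ would have this $\bt$ and would violate Eq.~(\ref{eq:kkt}). So $\mathbf{f}$ is active there, and we obtain the last theorem.

\begin{theorem}\label{th:four}
For the sparse SVM and the Lasso on binary data with at most four ones per sample, it is NP-hard to distinguish a feature with $\bt^\top\hf=0$ for all $\lambda>0$ from a feature that is active for some $\lambda>0$.
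\end{theorem}

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, every upper bound on $\sup_{\lambda>0}|\bt^\top\hf|$ that is computable in polynomial time is at least $1$ for some feature whose true value is $0$.
\end{corollary}

\subsection{The Reduction Algorithm}
The complete procedure takes a circuit $C$ on $d$ inputs. The constants $N$ and $Q$ are fixed in advance from $\ell$ and $\varepsilon$.
\begin{itemize}
\item[1.] Create the $3d$ counter gates of Section~\ref{sec:counter}.
\item[2.] Append the NOR gates of Section~\ref{sec:circuit}, ending with the output $o$.
\item[3.] Write down the pairs and bundles (a)--(d) of Section~\ref{sec:data}.
\item[4.] For Theorem~\ref{th:three}, add the layers of Section~\ref{sec:three}. For Theorem~\ref{th:four}, add the levers of Section~\ref{sec:four}.
\item[5.] Add the mirror copy and the empty pair. For Theorem~\ref{th:two}, pad every feature to $\Delta$ ones. For Theorem~\ref{th:four}, add the feature $\mathbf{f}$.
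\end{itemize}
No step solves an optimization problem, and the procedure runs in polynomial time. The numbers of features, samples and nonzero entries are $O(d+|C|)$ for Theorems~\ref{th:two} and~\ref{th:three}, and $O((d+|C|)^2)$ for Theorem~\ref{th:four}.

\begin{thebibliography}{99}

\bibitem{BC} R.~F. Barber and E.~J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Annals of Statistics}, 43(5), 2015.

\bibitem{DS} Y.~Disser and M.~Skutella. The simplex algorithm is NP-mighty. In \emph{SODA}, 2015.

\bibitem{EVR} L.~El Ghaoui, V.~Viallon, and T.~Rabbani. Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219, 2010.

\bibitem{GJM} B.~G\"artner, M.~Jaggi, and C.~Maria. An exponential lower bound on the complexity of regularization paths. \emph{Journal of Computational Geometry}, 3(1), 2012.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4), 2001.

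\bibitem{Kre} M.~W. Krentel. The complexity of optimization problems. \emph{Journal of Computer and System Sciences}, 36(3), 1988.

\bibitem{LZWY} J.~Liu, Z.~Zhao, J.~Wang, and J.~Ye. Safe screening with variational inequalities and its application to LASSO. arXiv:1307.7577, 2013.

\bibitem{MY} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. In \emph{ICML}, 2012.

\bibitem{RJBO} C.~J. Rozell, D.~H. Johnson, R.~G. Baraniuk, and B.~A. Olshausen. Sparse coding via thresholding and local competition in neural circuits. \emph{Neural Computation}, 20(10), 2008.

\bibitem{Sharma} D.~Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem{WWY} J.~Wang, P.~Wonka, and J.~Ye. Lasso screening rules via dual polytope projection. \emph{Journal of Machine Learning Research}, 16, 2015.

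\bibitem{XS} X.~Xie and H.~S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. \emph{Neural Computation}, 15(2), 2003.

\bibitem{ZL} Z.~Zhao and J.~Liu. Safe and efficient screening for sparse support vector machine. arXiv:1310.8320, 2013.

\end{thebibliography}
\end{document}
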